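# The Worst-case Size of an Instance-based State Representation for Fault Remediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Ravi, Fenson, and Howard (2004) learn repair policies by planning over subsets of stored episodes. They hypothesize that, with $n$ fault states, the planner meets only $O(2^n)$ such belief states. We show that this is false, even for episodes their learner collects itself. For $n\ge4$ faults and $T\ge 2n$ episodes, the maximum over models and fault sequences is $\Theta(3^n+T2^n)$, assuming the learner's exhaustive fallback tries repairs in a fixed order. When probabilities are estimated by relative frequency, suitable models show nearly linear growth in $T$ under uniformly random faults. With the same estimates, the maximum over all run lengths for models without duplicate actions is $2^{n^2/2+n\log_2 n\pm O(n)}$. For episodes from an arbitrary source, the Strong Exponential Time Hypothesis rules out computing the planner's value in time $2^{(1/2-\epsilon)n^2}$ times a polynomial.

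## Introduction

A learner that builds its states out of its own experience does not have to identify a model, but it gives up control over the size of its state space. Each stored episode is one more way to tell two situations apart. For instance-based methods in partially observable environments (McCallum 1995), it therefore matters whether the cost of planning is governed by the environment or by the amount of data.

Littman *et al.* (2004) raised this question for cost-sensitive fault remediation (CSFR). Given a model with fault set $S$, their planner needs at most $2^{|S|}$ belief states. Recovering a smallest model from a collection $E$ of episodes is as hard as graph coloring, so they plan over subsets of $E$ instead. Their only bound on the number of subsets encountered is $2^{|E|}$. They observed far fewer in a network-repair system and hypothesized a bound of the form $c\cdot 2^{|S|}$. We know of no later work that settles the matter.

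This paper determines how far the $2^{|E|}$ bound can be improved. For the learner's own episodes it drops to $3^{|S|}+|E|\,2^{|S|-1}$, and both terms are tight up to constant factors in the worst case. In particular, the hypothesis fails even if $c$ may be any polynomial in the numbers of faults, actions, and episodes. We also give lower bounds under random faults, find where the growth stops, and prove a conditional time bound for planning from arbitrary episodes.

## Instance-based CSFR

Bounds on reachable belief states are known for deterministic partially observable MDPs whose model is given (Littman 1996; Vessaire *et al.* 2023). Diagnostic policies can also be computed by searching directly over training examples (Bayer-Zubek & Dietterich 2005). In the present setting, each example records only the actions that the learner chose to take. Chen and Al Kontar (2025) study the statistical effect of such missing entries in sequential testing. Our concern is their effect on the state space.

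### CSFR Definition

A CSFR model consists of:

- a set $S$ of $n\ge 2$ faults;
- $m$ actions, each a *test* or a *repair*;
- outcomes $o(s,a)\in\{0,1\}$, where outcome 1 of a repair means success;
- costs $c(s,a)\ge0$.

Every fault is fixed by some repair. We specify a prior only when faults are drawn at random. A model is *duplicate-free* if no two tests, and no two repairs, have the same outcomes on all faults.

A *history* $q$ is a set of action–outcome pairs containing no successful repair, and $S(q)$ is the set of faults consistent with it. An *episode* is a history together with one successful repair, all produced by a single fault. The episode *lists* the actions that occur in it and stores their costs $c_e(a)$. It is *complete* if it lists every action.

### Planning from Episodes

Let $E$ be a collection of $T$ episodes, counted with repetition. The *belief state* of a history $q$ is

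$$B(q)=\{e\in E: q\subseteq e\}.$$

Its members are *active*, and $N(q)=|B(q)|$. For an action $a$, put $q^i=q\cup\{a=i\}$, and extend the notation $B$ and $N$ to these sets. A test is *eligible* at $q$ if $N(q^0)>0$ and $N(q^1)>0$. A repair is eligible if $N(q^1)>0$. For eligible actions, the planner computes

$$Q(q,a)=\frac{1}{N(q^0)+N(q^1)}\sum_{i\in\{0,1\}}\ \sum_{e\in B(q^i)}\bigl(c_e(a)+V(q^i)\bigr).\tag{1}$$

Here $V=0$ after a successful repair. Otherwise $V(q)$ is the least value of $Q(q,a)$ over eligible actions.

A history is *reached* if it can be built from $\emptyset$ by eligible actions while keeping the belief state nonempty. We write $\beta$ for the number of distinct belief states of reached histories. Adding episodes never decreases $\beta$, because reached histories stay reached and distinct belief states stay distinct.

Littman *et al.* leave the probability estimates implicit. Equation 1 uses relative frequencies among the active episodes that list $a$, and we adopt it throughout. One could instead divide by $N(q)$. Our upper bounds do not depend on this choice, and we prove the $\Theta(3^n+T2^n)$ result for both.

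### Learning

The learner starts with no episodes. Before each fault occurs, it computes a policy minimizing $Q$, breaking ties arbitrarily. It follows this policy while some episode is active. If none is, it runs all remaining tests, and then tries the remaining repairs in a fixed *fallback order* until one succeeds. We call such an episode *long* and any other episode *short*. The new episode is then added to $E$.

Littman *et al.* order the fallback roughly by cost. In all our examples, the fallback order is nondecreasing in $\max_s c(s,r)$. All our lower bounds hold however the planner breaks ties.

### Example

Table 1 shows five episodes from a model with four faults, $1,2,y,z$. The histories $\{t_1=0,t_2=0\}$, $\{t_1=0,r_2=0\}$, and $\{r_1=0,t_2=0\}$ all identify the fault as $z$. A planner with a model treats them as one situation. The instance-based planner gives them three belief states: $\{z_1,z_2\}$, $\{z_1\}$, and $\{z_2\}$.

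| | $e_1$ | $e_2$ | $e_y$ | $z_1$ | $z_2$ |
|---|---|---|---|---|---|
| test $t_1$ | 1 | 0 | 1 | 0 | 0 |
| test $t_2$ | 0 | 1 | 1 | 0 | 0 |
| repair $r_z$ | 0 | 0 | 0 | 1 | 1 |
| repair $r_y$ | 0 | 0 | 1 | ? | ? |
| repair $r_1$ | 1 | 0 | 0 | ? | 0 |
| repair $r_2$ | 0 | 1 | 0 | 0 | ? |

Table 1: Three complete episodes and two episodes of fault $z$. A question mark denotes an unlisted action.

## Upper Bounds

Both bounds in this section rest on the fact that the planner cannot take many steps.

**Lemma 1:** *A reached history has at most $n-1$ pairs. A short episode has at most $n-1$ pairs besides its successful repair.*

**Proof:** The fault of an active episode belongs to $S(q)$. Hence either outcome of an eligible test, and the failure of an eligible repair, removes a fault from $S(q)$. The set $S(q)$ is nonempty whenever $B(q)$ is. This proves the first claim. The last action of a short episode is taken at a reached history, which proves the second. $\square$

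**Proposition 1:** *After the learner collects $T$ episodes from any model and any fault sequence, $\beta\le 3^n+T2^{n-1}$.*

**Proof:** By Lemma 1, a short episode contains at most $2^{n-1}$ histories. So at most $T2^{n-1}$ belief states contain a short episode. It remains to count those made only of long episodes.

Let $R^*$ be the set of repairs that succeed somewhere in $E$. A repair is not eligible before its first success. The first success of $r\in R^*$ therefore occurred during a fallback, under some fault $w(r)$. Every repair preceding $r$ in the fallback order failed in that episode. Thus $r$ is the first repair in the order that fixes $w(r)$, and so $w$ is injective.

Let $q$ be reached, and let $F$ be its set of failed repairs. Then $F\subseteq R^*$, and $w(F)$ is disjoint from $S(q)$. A long episode lists every test, so it contains $q$ exactly when its fault is in $S(q)$ and it lists all of $F$. The long episodes in $B(q)$ are therefore determined by the pair $(S(q),w(F))$. There are $3^n$ pairs of disjoint subsets of $S$. $\square$

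The next bounds hold however the episodes were produced.

**Proposition 2:** *For any collection of episodes, $\beta\le n\sum_{i<n}\binom mi$. If the model is duplicate-free, then also $\beta\le(3n)^n\,2^{\binom{n-1}2}$.*

**Proof:** We count reached histories. Each is determined by a set of fewer than $n$ actions and a consistent fault, which gives the first bound.

For the second, a sequence of steps reaching a history yields a chain of consistent fault sets

$$S=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_l\ne\emptyset.$$

The chain is determined by the map $s\mapsto\max\{i:s\in S_i\}$, so there are at most $n^n$ chains.

Fix a chain. Step $i$ is a test with outcome 0, a test with outcome 1, or a failed repair. This choice fixes the action's outcomes on $S_{i-1}$, and its outcomes on the other $n-|S_{i-1}|$ faults then identify it. The numbers $n-|S_{i-1}|$ are distinct members of $\{0,\dots,n-2\}$, so they sum to at most $\binom{n-1}2$. Each chain thus accounts for at most $3^n2^{\binom{n-1}2}$ histories. $\square$

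## Lower Bounds for the Learner

We now show that the learner's own choices can attain these bounds. In each construction, some untried policy looks cheaper than the policies the learner has used enough to evaluate. The effect resembles exploration by optimistic initial values (Sutton & Barto 1998), although here the optimism is a by-product of how episodes are stored.

### Short Runs

The fallback stops at the first successful repair, so one fault can leave several different long episodes. This is the source of the $3^n$ term.

**Proposition 3:** *For every $n\ge4$, there is a duplicate-free model with $2n-2$ actions and integer costs at most $4n$, and a sequence of $2n-3$ faults, after which the learner has $\beta\ge3^{n-2}$.*

**Proof:** Let $k=n-2$ and $K=4n$. The faults are $1,\dots,k,y,z$. Repair $r_s$ fixes only fault $s$. For $1\le l\le k$, test $t_l$ has outcome 1 exactly on $l$ and $y$.

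Every test costs 1, and $c(z,r_z)=1$. For $s\ne y$, set $c(y,r_s)=c(s,r_y)=K$. All other costs are 0. The fallback order is $r_z,r_y,r_1,\dots,r_k$. Present the faults $k,k-1,\dots,1,y$, followed by $k$ occurrences of $z$. Table 1 shows the result for $k=2$.

*The first $k+1$ episodes are complete.* This holds for the first, since $r_k$ comes last in the fallback. Suppose $E$ consists of complete episodes of faults $i+1,\dots,k$. Their repairs cost nothing in these episodes, so the policy uses no test. Each episode stays active until its own repair is tried. The next fault is $i$, or $y$ if $i=0$. The learner therefore tries all of $r_{i+1},\dots,r_k$ without success, and the fallback supplies every remaining action.

*Each occurrence of $z$ leaves a new long episode.* Let $z_l$ be the episode of fault $z$ that lists every action except $r_l$ and $r_y$. Suppose $E$ consists of the complete episodes and the $z_l$ with $l\in J$, for some $J\subsetneq\{1,\dots,k\}$. Put $M=|E|$, so that $3\le M\le2k$.

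At the empty history, every eligible repair has $Q\ge K/M>2$, since some complete episode lists it at cost $K$. Test $t_l$ is listed in all $M$ episodes and has outcome 1 in two. After that outcome the value is 1: another test separates $l$ from $y$, whereas an immediate repair has $Q\ge K/2$. After outcome 0 there are two cases.

- If $l\notin J$, the value is 0. The policy that tries every $r_i$ with $i\in\{1,\dots,k\}\setminus\{l\}$ pays nothing, and each stored $z_i$ drops out when $r_i$ is tried.
- If $l\in J$, the value is positive. These same repairs are the only free actions that can be eligible, and $z_l$ stays active when they fail.

So $Q(\emptyset,t_l)=1+2/M<2$ for $l\notin J$, and every other action is worse. The learner runs such a test, sees outcome 0, and continues with a policy of value 0. That policy uses neither a test nor $r_z$. The belief state becomes empty exactly when all $r_i$ with $i\in\{1,\dots,k\}\setminus\{l\}$ have failed. The fallback then runs the remaining tests and $r_z$, producing $z_l$. After $k$ occurrences of $z$, all of $z_1,\dots,z_k$ are stored.

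*Counting belief states.* For disjoint $X,Y\subseteq\{1,\dots,k\}$, let

$$q=\{t_i=0:i\in X\}\cup\{r_i=0:i\in Y\}.$$

The set $B(q)$ contains $z_l$ exactly when $l\notin Y$. It contains the complete episode of fault $i$ exactly when $i\notin X\cup Y$. So the $3^k$ choices give distinct sets.

Each set is nonempty: it contains some $z_l$ unless $Y=\{1,\dots,k\}$, and in that case it contains the episode of $y$. Each $q$ is also reached. When its action with index $i$ is added, the complete episode of $i$ witnesses outcome 1, and any member of $B(q)$ witnesses outcome 0. $\square$

### Ladder Models

The dependence on $T$ comes from a different family. A *ladder* has parameters $j\ge1$, $h\ge0$, and $g\ge1$, with $k=j+h$ and $n=k+g$. Its faults are the *rungs* $1,\dots,k$ and a set $Z$ of $g$ others.

- A *level-$i$ test* has outcome 1 on rung $i$, and outcome 0 on higher rungs and on $Z$. It costs $K$ on lower rungs and 0 on all other faults.
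- Each level $i\le j$ has $d_i\ge1$ tests, with arbitrary outcomes on lower rungs. Each level $i>j$ has one test, with outcome 0 on lower rungs.
- For $i\ge1$, repair $r_i$ fixes only rung $i$, at cost 0. Repair $r_0$ fixes exactly the faults in $Z$, at cost 1, and comes last in the fallback order. Every failed repair costs $K$.
- If $g>1$, each fault in $Z$ has an *extra test*, positive on that fault alone and always costing $K$. These tests serve only to make the faults different.

The model can be made duplicate-free whenever $d_i\le2^{i-1}$ for all $i\le j$. For a run of $T$ episodes, we take $K>T$.

A *path* $\sigma=(a_1,\dots,a_k)$ selects one test from each level. There are $D=d_1\cdots d_j$ paths. Write $u_i=\{a_1=0,\dots,a_i=0\}$. The policy of $\sigma$ runs its tests in order, applies $r_i$ as soon as $a_i$ returns 1, and applies $r_0$ if all return 0. Once every rung and some member of $Z$ have long episodes, this policy has value

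$$P(\sigma)=\prod_{i=1}^k\frac{N(u_i)}{N(u_i)+N(u_{i-1}\cup\{a_i=1\})}.\tag{2}$$

A path is *used* if some short episode contains $u_k$.

**Lemma 2:** *In a run of $T<K$ episodes on a ladder, with any fault sequence:*

1. *A short episode lists at most one test from each level. The first episode from $Z$ is complete, and all later ones are short.*
2. *Once every rung and some member of $Z$ have occurred, every episode is short and follows a path minimizing $P$.*
3. *From then on, if $U$ paths are used, $\beta\ge2^hU$.*

**Proof:** Call each rung a class, and call $Z$ one more class. The first episode of each class is long, because its repair has not yet succeeded. The one from $Z$ is complete, because $r_0$ comes last.

Consider a history $q$ made of level tests, with $B(q)\ne\emptyset$. If any episode of a class is active, so is its first long episode. We claim that $V(q)\le1$. If only one class is active, its repair shows this. Otherwise, let $i$ be the lowest active rung. A level-$i$ test is eligible and is free in every active episode that lists it, so the claim follows by induction on $|S(q)|$.

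An eligible action listed at cost $K$ in an active episode has $Q\ge K/T>1$, so it is not chosen. This has three consequences.

- The policy never chooses an extra test.
- It chooses a repair only if no active episode records its failure. The repair therefore succeeds or triggers the fallback.
- It chooses a level-$i$ test only if $i$ is the lowest active rung. Tests of lower levels are ineligible, and tests of higher levels cost $K$ on that rung.

After a level-$i$ test, rung $i$ is either inactive or the only active class, so no second test of that level is run. Under a later fault from $Z$, the complete episode from $Z$ stays active. This proves part 1.

Now suppose every class has occurred. At $u_{i-1}$, the lowest active rung is $i$. Repairs other than $r_0$ fail in the complete episode from $Z$, and $r_0$ has $Q\ge1$. A level-$i$ test has $Q<1$, since outcome 1 leads to value 0. So the policy picks a level-$i$ test. After outcome 1 it applies $r_i$, and at $u_k$ it applies $r_0$. This proves part 2.

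For part 3, take a used path and a set $X\subseteq\{j+1,\dots,k\}$, and let

$$q=u_j\cup\{a_i=0:i\in X\}.$$

Taking the tests in level order, the long episodes show that $q$ is reached. The set $B(q)$ contains a short episode, and by part 1 any short episode in it identifies $a_1,\dots,a_j$, hence the path. For $i>j$, it contains the first episode of rung $i$ exactly when $i\notin X$. Thus $B(q)$ determines both the path and $X$. $\square$

### Long Runs

**Proposition 4:** *Take a ladder with $Z=\{z\}$, $j\le n/2$, and $K>T\ge n$. Present the faults $z,k,k-1,\dots,1$, and then $z$ repeatedly. After $T$ episodes,*

$$\beta\ge2^{n-1-j}\min\{D,\,T-n\}.$$

**Proof:** The first $n$ episodes are long, and the rest are short. Let $x_i$ be the number of short episodes containing $u_i$. Equation 2 becomes

$$P(\sigma)=\prod_{i=1}^{n-1}\frac{n-i+x_i}{n-i+1+x_i}.\tag{3}$$

On a used path every $x_i\ge1$, so $P\ge2/(n+1)$. On an unused path $x_i=0$ for $i\ge j$, so

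$$P\le\frac1{n-j+1}\le\frac2{n+2}.$$

The learner therefore takes an unused path whenever one exists. Lemma 2 completes the proof. $\square$

Taking $j=1$ and $d_1=T\ge 2n$ gives $\beta\ge T2^{n-3}$. Combining this with Propositions 1 and 3 gives our main result.

**Corollary 1:** *For $n\ge4$ and $T\ge2n$, the maximum of $\beta$ after $T$ learning episodes, over all models with $n$ faults and all fault sequences, lies between $(3^n+T2^n)/17$ and $3^n+T2^{n-1}$.*

For fixed $n$, Proposition 2 forces the number of actions in these examples to grow with $T$. It can grow slowly, however. Setting $d_i=\lceil T^{1/j}\rceil$ gives $\beta\ge T2^{n-j-2}$ with only $O(n+jT^{1/j})$ actions.

Corollary 1 also holds if Equation 1 divides by $N(q)$. The proof of Proposition 3 is unchanged. For Proposition 4, only the exclusion of an early $r_0$ and the value of a path need new arguments. In the second episode only $r_0$ is eligible, so its failure on rung $k$ is recorded at cost $K$. This excludes $r_0$ until level $k$ has been passed. A path then has value $(1+x_k)/|E|$, which is again smallest on unused paths.

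### Uniformly Random Faults

The experiments of Littman *et al.* drew faults uniformly at random. That protocol does not prevent growth. All of $Z$ shares one long episode, so untried paths underestimate how often the expensive repair is needed.

**Proposition 5:** *Take a ladder with $g(h+1)\ge2n$, and draw faults independently and uniformly. Let $T_0=\lceil3n\ln n\rceil$ and $L=\lceil300n^2\ln(nD)\rceil$, and suppose $K>T\ge2nL$. With probability at least $1-3/n^2$, after $T$ episodes,*

$$\beta\ge2^h\min\Bigl\{D-T_0,\ \frac{T}{2nL}\Bigr\}.$$

**Proof:** Since $g+h+1\le n$, the hypothesis implies $n\ge8$ and $g\ge3$. Also $L\ge8nT_0$. Call the first $T_0$ episodes *early* and the rest *late*. We exclude three events, each of probability at most $n^{-2}$.

First, some fault may be absent from the early episodes. This has probability at most $ne^{-T_0/n}\le n^{-2}$. Otherwise, every late episode follows a path.

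Second, fewer than $T/(2n)$ late episodes may come from $Z$. Their expected number is at least $T/n$, so a Chernoff bound gives probability at most $e^{-T/(8n)}\le n^{-2}$.

Third, an estimate may be inaccurate. Call a prefix $(a_1,\dots,a_i)$ of a path a *node*, and say that a late episode *visits* it if it runs these tests. There are at most $nD$ nodes. The path is chosen before the fault is drawn. Hence, whatever has happened before, each visit gives $a_i=1$ with probability $\eta_i=1/(n-i+1)$. We may therefore draw the outcomes of each node in advance as an independent sequence. By the inequality of Hoeffding (1963), the fraction of ones among the first $t$ exceeds $\eta_i+1/(8n)$ with probability at most $e^{-t/(32n^2)}$. The sum over all nodes and all $t\ge L$ is at most

$$nD\cdot33n^2\cdot(nD)^{-9}\le n^{-2}.$$

Assume that none of the three events occurs.

*Heavily used paths look expensive.* Suppose $L$ late episodes from $Z$ have followed $\sigma$. Each of its nodes then has $t\ge L$ visits. The counts in the corresponding factor of Equation 2 come from these visits and from at most $T_0$ early episodes. That factor is at least

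$$1-\eta_i-\frac1{8n}-\frac{T_0}{t}\ \ge\ 1-\eta_i-\frac1{4n}\ \ge\ (1-\eta_i)\Bigl(1-\frac1{2n}\Bigr).$$

Since $\prod_i(1-\eta_i)=g/n$ and $k<n$, we get $P(\sigma)>g/(2n)\ge1/(h+1)$.

*Most unused paths look cheap.* Call a path *spoiled* if an early short episode lists its first $j$ tests. By Lemma 2, at most $T_0$ paths are spoiled. Suppose $\sigma$ is neither spoiled nor used. Then $B(u_j)$ contains only long episodes and late episodes of rungs above $j$. Each of these lists the next test of $\sigma$ for as long as it stays active. The factors with $i>j$ in Equation 2 therefore telescope to $N(u_k)/N(u_j)$. Here $N(u_k)=1$ and $N(u_j)\ge h+1$, so $P(\sigma)\le1/(h+1)$.

If every unspoiled path is used by time $T$, at least $D-T_0$ paths are used. Otherwise, a cheap path was available in every late episode, so no path was followed by more than $L$ late episodes from $Z$. In that case at least $T/(2nL)$ paths are used. Lemma 2 gives the bound. $\square$

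Two choices of parameters are worth noting. Each conclusion holds with probability at least $1-3/n^2$.

- Let $n\ge8$, $j=1$, $g=4$, and $d_1=T$. For $T$ above a sufficiently large multiple of $n^3\log n$, we get $\beta=\Omega\bigl(T2^n/(n^3\log T)\bigr)$. Thus $\beta$ has no bound in terms of $n$ alone, even for eight equally likely faults.
- Let $n$ be large, $g=h=\lceil\sqrt{2n}\rceil$, and $T=2nLD$. Choosing $d_i=\min\{n,2^{i-1}\}$ gives a duplicate-free model with $O(n^2)$ actions and $\beta\ge n^{n-O(\sqrt n)}$. Choosing $d_i=2^{i-1}$ gives a duplicate-free model with $\beta\ge2^{n^2/2-O(n^{3/2})}$.

### Saturation

When one fault is both very common and expensive to repair, the learner explores exhaustively whatever tests it has. No ladder structure is needed.

Name the faults $0,\dots,n-1$. A *full elimination* is a set of $n-1$ tests that can be ordered so that, under fault 0, each rules out exactly one further fault.

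**Proposition 6:** *Let the tests be arbitrary, and let the repairs be $r_0,\dots,r_{n-1}$, where $r_s$ fixes only $s$. Suppose $c(0,r_0)=K\ge4n$, all other costs lie in $[0,1]$, and $r_0$ is last in the fallback order. Draw faults independently from a prior with full support and $\Pr(0)\ge1-1/(4n^22^n)$. Then, almost surely, $\beta$ is eventually at least the number of full eliminations.*

**Proof:** Almost surely every fault occurs, and its first episode is long. The first episode of fault 0 is complete, so its later episodes are short. Each long episode contains a history found in no earlier episode, so there are only finitely many long episodes. Consider the time after every fault has occurred.

For a policy made of eligible actions, let $P$ be the estimated probability of the branch that fault 0 follows. Only this branch incurs the cost $K$, and every branch has at most $n$ actions. The policy's value therefore lies between $KP$ and $KP+n$.

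Let $u$ be the history of a full elimination under fault 0. The long episodes show that $u$ is reached. Suppose no short episode ever contains it. Then $N(u)=1$, while the other outcome of its last test also has an active episode. So a policy that follows $u$ has $P\le1/2$. The learner's policy must then always have

$$P\le\frac12+\frac nK\le\frac34.$$

Hence its fault-0 branch has a step $(q,a)$ at which the estimated probability of leaving the branch is at least $1/(4n)$.

Let $G(q,a)$ count the episodes containing $q$ and the outcome $o(0,a)$ of $a$. Let $H(q,a)$ count those containing $q$ and the opposite outcome. At the step just found, $G(q,a)<4nH(q,a)$. If the current fault is 0, charge the episode to $(q,a)$. This episode increases $G(q,a)$ by one. Since both counts are nondecreasing, the number of charges to $(q,a)$ by time $T$ is at most $4n$ times the value of $H(q,a)$ at time $T$.

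Only episodes of other faults contribute to $H$. Let $T'$ be their number. By Lemma 1, a short one contributes to at most $n2^{n-1}$ pairs, and the long ones contribute a bounded total. Hence

$$T-T'\le2n^22^n\,T'+O(1),$$

where the last term does not grow with $T$. Divide by $T$ and apply the strong law of large numbers. The result is $\Pr(0)\le1/2$, a contradiction.

So every such $u$ eventually lies in a short episode. By Lemma 1, a short episode contains at most one of them. Their belief states are therefore distinct. $\square$

With $d$ copies of the singleton test for each of the faults $1,\dots,n-1$, there are $d^{n-1}$ full eliminations. So, for fixed $n$, the learner attains the order $m^{n-1}$ of the first bound in Proposition 2.

For the second bound, provide one test for each nonempty subset of $\{1,\dots,n-1\}$, positive exactly on that subset. Given a directed acyclic graph on $\{1,\dots,n-1\}$, select for each vertex the test consisting of that vertex and its parents. A topological order shows that these tests form a full elimination. Their incidence matrix is the identity plus the adjacency matrix, an encoding also used by McKay *et al.* (2004). In topological order this matrix is triangular, so there is only one way to match the tests to distinct vertices they contain. The set of tests therefore determines the graph.

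It follows that eventually $\beta\ge R_{n-1}$, where $R_k$ is the number of labeled acyclic digraphs on $k$ vertices. For seven faults, this is 3,781,503 belief states, against $2^7=128$. In general,

$$R_k=\Theta\bigl(k!\,2^{\binom k2}p^{-k}\bigr),\qquad p=1.488\ldots$$

(Robinson 1973; Stanley 1973). Comparing with Proposition 2 gives the following.

**Corollary 2:** *The maximum of $\beta$ over duplicate-free models with $n$ faults, and over all runs of the learner, is $2^{n^2/2+n\log_2n\pm O(n)}$.*

## Planning from Arbitrary Episodes

A large state space does not by itself rule out a faster algorithm for the same values. For episodes from an arbitrary source, we can rule this out conditionally.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi 2001) implies that, for every $\gamma>0$, satisfiability of CNF formulas with $v$ variables cannot be decided in time $2^{(1-\gamma)v}$ times a polynomial in the formula size. Our reduction splits the variables into blocks, as Pătraşcu and Williams (2010) do for dominating set.

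**Proposition 7:** *Assume SETH, and let $\epsilon>0$. No algorithm computes $V(\emptyset)$ from an arbitrary collection of episodes in time $2^{(1/2-\epsilon)n^2}(mT)^{O(1)}$, even for duplicate-free models. For each fixed $n\ge3$, with duplicates allowed, none does so in time $m^{n-1-\epsilon}T^{O(1)}$.*

**Proof:** We may assume $\epsilon<1/2$. Given a CNF formula, split its variables into $k=n-1$ blocks. Build a ladder with $Z=\{z\}$ and $h=0$ that has one level-$i$ test for each assignment to block $i$. Paths correspond to truth assignments.

Store one complete episode for each fault. For each clause, also store $3n$ copies of an episode of $z$. This episode lists $r_0$ and exactly those tests whose partial assignments satisfy no literal of the clause. Set $K=T+1$.

At $u_{i-1}$, every eligible action other than a level-$i$ test costs $K$ in an active complete episode. It thus has $Q>1$, while following a path has value at most 1. So $V(\emptyset)=\min_\sigma P(\sigma)$. Equation 3 applies, with $x_i$ counting the clause episodes that contain $u_i$.

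If $\sigma$ satisfies the formula, then $x_k=0$, and the last factor gives $P(\sigma)\le1/2$. Otherwise every $x_i\ge3n$, and $P(\sigma)\ge(1-1/(3n))^k>2/3$. Hence $V(\emptyset)$ decides satisfiability.

For the first claim, add $O(\sqrt v)$ variables so that $v=\binom{n-1}2$, and put $i-1$ variables in block $i$. The model can be made duplicate-free, and $m=2^{O(n)}$. The supposed algorithm decides satisfiability in time $2^{(1-2\epsilon+o(1))v}$ times a polynomial.

For the second claim, use blocks of nearly equal size, so that $m=O(2^{v/(n-1)})$. The total time, including the construction, is $2^{(1-\epsilon/(n-1))v}$ times a polynomial. Both conclusions contradict SETH. $\square$

The same construction shows why Proposition 1 needs the learner's own episodes. Take $n=2$ and one copy of the episode for each of the $v$ positive unit clauses. Different assignments falsify different sets of clauses, so $\beta\ge2^v=2^{T-2}$. For arbitrary episodes and unrestricted tests, the original bound $2^{|E|}$ is thus tight within a factor of four.

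## Conclusions

The instance-based CSFR learner has $\Theta(3^n+T2^n)$ belief states in the worst case. Its state space grows at most linearly with experience, but it is not bounded by a constant times $2^{|S|}$. The proof of Proposition 1 also identifies a favorable case. If each fault leaves at most one long episode and there are only $C$ distinct short episodes, then $\beta\le(1+C/2)2^n$. The hypothesis is therefore reasonable for such runs when the policy settles quickly.

Our constructions have limits. They use fault-dependent costs, and the ladders use penalties larger than the length of the run. The example with $3^{n-2}$ belief states after linearly many episodes relies on a chosen fault order. We do not know whether uniformly random faults can produce $(2+\epsilon)^n$ belief states in polynomially many episodes with high probability. Finally, Proposition 7 concerns episodes supplied from outside, and it leaves open whether the learner's own episodes admit a substantially faster planner.
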